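# Sharp condition numbers for critically separated nodes with finitely many gaps

Claude

*Autonomous unpublished manuscript*

**Abstract:** For one set of critically separated nodes on the unit circle, Kunis and Rolfes proved that the condition number of the Vandermonde matrix with $N$ columns grows at least like $\log N$. Their computations suggested the constant $4/\pi^2$. We determine the growth for all node sets that have the critical spacing except at finitely many gaps. The number of gaps and their sizes relative to the spacing are fixed, and their angular distances are bounded below. The fractional parts of the gap sizes decide whether the condition number is bounded, equals $\frac{2}{\pi^2}\log N+O(1)$, equals $\frac{4}{\pi^2}\log N+O(1)$, or has exact order $N^\theta$ for an explicit $\theta\in(0,\frac12)$. For the nodes of Kunis and Rolfes, we confirm the constant $4/\pi^2$ and compute the condition number up to an error $O(N^{-2}\log^3N)$.

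## 1 Introduction and earlier results

Regard $[0,N)$ as a circle of length $N\in\mathbb N$, and write $\operatorname{dist}$ for the distance on it. A finite set $X\subset[0,N)$ defines the Vandermonde matrix

$$A:=\big(\mathrm e^{2\pi\mathrm ikx/N}\big)_{x\in X;\,k=0,\dots,N-1}.$$

If the minimal distance $\Delta$ of the nodes exceeds $1$, then $\operatorname{cond}A\le\sqrt{(\Delta+1)/(\Delta-1)}$, see [1, 9]. For $\Delta<1$ the growth can be exponential [9], with sharp rates for square matrices in [12]. In the critical case $\Delta=1$, the large sieve inequality [10] still gives the upper bound in

$$N\le\|A\|^2\le2N,\tag{1}$$

and the lower bound is the squared norm of a row. The smallest singular value is more delicate. Already Ingham [6] showed that the analogous lower bound on the real line fails at the critical length.

Kunis and Rolfes [7] studied the matrix $A_n$ belonging to $N=2n+1$ and

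$$X=\{1,\dots,n\}\cup\{n+\tfrac32,\dots,2n+\tfrac12\}.\tag{2}$$

Their main theorem states that, for some $C_0>0$ and large $n$,

$$\operatorname{cond}A_n\ge C_0\log n,\qquad 1-\frac1{C_0^2\log^2n}\le\|T_n\|<1,\qquad T_n:=\Big(\frac1{N\cos(\pi(j-l)/N)}\Big)_{j,l=1}^n.$$

It gives neither a matching upper bound for the condition number nor the best constant. In a related problem, Chen, Lin and Zhang [3] consider square matrices whose nodes deviate from the integers by at most $\alpha\in[\frac14,\frac12)$. They locate the worst growth between $N^{4\alpha-1}$ and $N^{4\alpha-1}\log N$.

Theorem 2.4 below treats any fixed number of gaps of fixed sizes at mutual distances of order $N$. It gives the exact order of growth in every case, and the sharp constant whenever the growth is logarithmic. Theorem 3.3 goes further for the nodes (2) and yields in particular

$$\lim_{n\to\infty}\Big(\operatorname{cond}A_n-\frac4{\pi^2}\log n\Big)=\frac4{\pi^2}\Big(\gamma+\log\frac{32}\pi\Big)=1.1746\ldots,$$

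where $\gamma$ is Euler's constant.

Several ingredients come from earlier work. Viewing Lagrange interpolation as a weighted Hilbert transform underlies the Muckenhoupt criteria of [4, 8], and our bounded case is the one these criteria predict. Completion by auxiliary nodes is used in [3], and Riemann sums for node polynomials in [12]. Our choice of exponents resembles the choice of a Fisher–Hartwig representation [5]. Section 3 joins an oscillating version of the continuous eigenfunction in [7] to a special case of Rosenblum's eigenvectors of generalized Hilbert matrices [11].

## 2 Setup with several gaps and main result

Fix $\delta\in(0,1]$ and numbers $g_1,\dots,g_r>0$ with integer sum $d$. Let $X$ consist of $N-d$ nodes such that

- neighbouring nodes have distance $1$, except for $r$ gaps of lengths $1+g_1,\dots,1+g_r$;
- the midpoints $c_i$ of the gaps have mutual distances at least $\delta N$.

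The gaps may lie in any cyclic order. We number them so that the fractional parts $f_i:=g_i-\lfloor g_i\rfloor$ satisfy $f_1\ge\dots\ge f_r$. Their sum $m$ is an integer with $0\le m<r$, and we put

$$f_*:=f_{m+1},\qquad I_-:=\{i\le m:f_i=\tfrac12\},\qquad I_+:=\{i>m:f_i=\tfrac12\},\qquad I:=I_-\cup I_+.$$

We write $s_\nu(B)$ for the $\nu$-th largest singular value of $B$. Throughout, $N$ is large, and constants depend only on $\delta$, the $g_i$, and $\nu$.

Let $h:=\pi/N$, and let $\mathcal T_k\subset L^2(0,N)$ be the span of $\mathrm e^{\mathrm ih(2j+1-k)x}$, $0\le j<k$. Every $p\in\mathcal T_N$ satisfies $|p(x)|\le\|p\|$. The sampling map $S:\mathcal T_N\to\ell^2(X)$ is onto and has the singular values of $A/\sqrt N$. Hence $\operatorname{cond}A=\|S\|\|S^+\|$, where $S^+$ is the pseudoinverse, and

$$SS^*=\Big(\frac{\sin(\pi(x-y))}{N\sin(h(x-y))}\Big)_{x,y\in X}.\tag{3}$$

We use logarithmic coordinates near the gaps. After a rotation, all $c_i$ lie in $[\delta N/2,N-\delta N/2]$. Set

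$$D_0:=d+1,\qquad L:=\Big\lfloor\log\frac{\delta N}{4D_0}\Big\rfloor,\qquad M:=D_0\mathrm e^L,\qquad U_i:=\{x:|x-c_i|<M-D_0\}.$$

On $U_i$ let $t(x):=x-c_i$ and $D:=D_0+|t|$. On the remaining set $U_0$, which has measure at least $N/2$, let $D:=M$. Finally, put

$$a:=\log(D/D_0)\in[0,L],\qquad u:=D^{-1/2},\qquad U_{i,l}:=\{x\in U_i:l-1\le a(x)<l\}\quad(1\le l\le L).$$

The integral of $u^2$ over any $U_{i,l}$ or over $U_0$ is $O(1)$, and so is its sum over the nodes there.

Given $\beta_i\in\{f_i,f_i-1\}$, we subdivide the $i$-th gap evenly by $g_i-\beta_i$ auxiliary nodes. The enlarged set $Y\supset X$ is $\frac12$-separated and has $N-\kappa$ elements, where $\kappa:=\sum_i\beta_i$. With $\beta_0:=0$, define

$$W(x):=\prod_{y\in Y}2\sin(h(x-y)),\qquad \omega:=(D/M)^{-\beta_i}\ \text{ on }U_i,\qquad\phi:=\frac{|W|}\omega,\qquad\psi(y):=\frac{\omega(y)}{|W'(y)|}\quad(y\in Y).$$

The next three lemmata describe this node polynomial, the Lagrange basis, and the pseudoinverse.

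**Lemma 2.1** *We have $\phi(x)\asymp\operatorname{dist}(x,Y)$ and $\psi\asymp1$. There are numbers $\alpha_i\asymp1$ such that on $U_i$, $i\ge1$,*

$$\phi=\alpha_i\Theta+O\Big(\frac1D+\frac DN\Big),\qquad\psi=\frac1{\pi\alpha_i}+O\Big(\frac1D+\frac DN\Big),\qquad\Theta:=\Big|\sin\pi\Big(|t|-\frac{1+g_i}2\Big)\Big|.$$

*Proof.* The function $\Lambda(x):=\log|2\sin(hx)|$ has mean zero on the circle. Its midpoint error $E(x):=\Lambda(x)-\int_{-1/2}^{1/2}\Lambda(x+v)\,\mathrm dv$ is $O(\operatorname{dist}(x,0)^{-2})$ for $\operatorname{dist}(x,0)\ge1$. The unit intervals centred at $X$ and the intervals $J_i$ of length $g_i$ centred at $c_i$ tile the circle. Therefore

$$\log|W(x)|=\sum_{y\in X}E(x-y)-\sum_i\int_{J_i}\Lambda(x-v)\,\mathrm dv+\sum_{y\in Y\setminus X}\Lambda(x-y).$$

If $x\in U_i$ and $D(x)$ is bounded, the right side equals $\log\operatorname{dist}(x,Y)+\beta_i\log N+O(1)$, which suffices there.

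If $D(x)$ exceeds a large constant, let $y_*$ be the node nearest to $x$. Within distance $D(x)/2$ of $x$, the set $X$ agrees with the full grid $y_*+\mathbb Z$. For that grid, the first sum equals $\log|2\sin\pi(x-y_*)|$. Thus

$$|W(x)|=2|\sin\pi(x-y_*)|\prod_j|2\sin(h(x-c_j))|^{-\beta_j}\,\mathrm e^{O(1/D(x))}.$$

This proves the claims on $\phi$, with $\alpha_i:=2(2hM)^{-\beta_i}\prod_{j\ne i}|2\sin(h(c_i-c_j))|^{-\beta_j}$. Dividing by $|x-y|$ and letting $x\to y\in Y$ in both cases gives the claims on $\psi$. □

For $\kappa\ge0$, the Lagrange functions

$$\ell_y(x):=\mathrm e^{\mathrm i\kappa h(x-y)}\frac{W(x)}{W'(y)}\frac h{\sin(h(x-y))},\qquad y\in Y,$$

belong to $\mathcal T_N$, and $Rv:=\sum_{y\in X}v_y\ell_y$ is a right inverse of $S$. Unimodular factors depending only on $x$ or only on $y$ amount to unitary transformations, and we suppress them. Then

$$\ell_y(x)=\phi(x)\psi(y)\Big(\frac h{\sin(h(x-y))}+F(x,y)u(x)u(y)\Big),\tag{4}$$

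where

$$F(x,y):=\sqrt{D(x)D(y)}\Big(\frac{\omega(x)}{\omega(y)}-1\Big)\frac h{\sin(h(x-y))}.$$

For $x\in U_i$ and $y\in U_j$ we abbreviate $a=a(x)$ and $b=a(y)$. We put $\rho:=|a-b|$ if $i=j$, and $\rho:=2L-a-b$ otherwise.

**Lemma 2.2** *The first term in (4) defines an operator $\ell^2(X)\to L^2(0,N)$ of norm $O(1)$. Moreover,*

$$|F(x,y)|\le C\big(1+\mathrm e^{\beta_i(L-a)-\beta_j(L-b)}\big)\mathrm e^{-\rho/2}.\tag{5}$$

*Proof.* The principal value operator $\mathcal H$ with kernel $h/\sin(h(x-y))$ multiplies each function $\mathrm e^{\mathrm ih(2k+1)x}$, $k\in\mathbb Z$, by $\pm\pi\mathrm i$. So it has norm $\pi$ on $L^2(0,N)$. Let $B_y$ be the translates of a smooth bump of mass one, supported within $\frac14$ of $y$ and continued antiperiodically. By Lemma 2.1,

$$\phi(x)\Big|\mathcal HB_y(x)-\frac h{\sin(h(x-y))}\Big|\le\frac C{(1+\operatorname{dist}(x,y))^2}.$$

The $B_y$ are orthogonal, so Schur's test proves the first claim.

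For (5), note that $\omega(x)/\omega(y)=\mathrm e^{\beta_i(L-a)-\beta_j(L-b)}$, with an exponent of modulus at most $\rho$. If $i=j$ or $ij=0$, use

$$\operatorname{dist}(x,y)\ge|D(x)-D(y)|=2\sqrt{D(x)D(y)}\,\sinh(\rho/2).$$

Otherwise use $\operatorname{dist}(x,y)\ge M=\sqrt{D(x)D(y)}\,\mathrm e^{\rho/2}$. □

Unless stated otherwise, we now choose

$$\beta_i:=\begin{cases}f_i-1,&i\le m\text{ and }f_i\ge\frac12,\\ f_i,&\text{otherwise.}\end{cases}\tag{6}$$

Then $\kappa\ge0$, and $\kappa=0$ if $f_*\ge\frac12$. If $f_*\le\frac12$, then $\beta_i=\pm\frac12$ for $i\in I_\pm$, and we can fix $\varepsilon\in(0,\frac12]$ with $|\beta_i|\le\frac12-\varepsilon$ for all other $i$.

**Lemma 2.3** *Let $f_*\le\frac12$ and $I\ne\emptyset$. Let $\mu_1\le\mu_2\le\dots$ list each odd positive integer $|I_+|$ times and each even positive integer $|I_-|$ times. Then, for fixed $\nu$,*

$$s_\nu(S^+)=\frac{2\sqrt2}{\pi^2\mu_\nu}\log N+O(1).$$

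*Proof.* Put $\eta:=\mathrm e^{-\varepsilon a}+\mathrm e^{-\varepsilon(L-a)}$. In both $L^2(0,N)$ and $\ell^2(X)$,

$$\|u\|^2=O(L),\qquad\langle\eta u,u\rangle=O(1).\tag{7}$$

Call an operator *negligible* if it has the form $E_0+E_1+E_2$, where $\|E_0\|=O(1)$, the kernel of $E_1$ is $O(\eta(x)u(x)u(y))$, and the kernel of $E_2$ is $O(\eta(y)u(x)u(y))$. Such an operator has norm $O(\sqrt L)$. A kernel $O(\mathrm e^{-\varepsilon|a-b|}u(x)u(y))$ is of type $E_0$, by Schur's test with the weight $u$.

*Step 1: reduction to summation operators.* For $i\in I_+$ and $j\in I_-$, let

$$C_{ij}:=\frac{\alpha_i}{\alpha_j}\frac{hM}{\sin(h(c_i-c_j))}=O(1).$$

Define $\mathcal V$ on $\ell^2(\{1,\dots,L\},\mathbb C^I)$ by

$$\begin{aligned}(\mathcal Vv)_j(l)&:=\sum_{l'\le l}v_j(l'),&&j\in I_-,\\(\mathcal Vv)_i(l)&:=\sum_{l'>l}v_i(l')+\sum_{j\in I_-}C_{ij}\sum_{l'=1}^Lv_j(l'),&&i\in I_+.\end{aligned}$$

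On $U_i$, set $(\varsigma,\varsigma'):=(1,-\operatorname{sgn}t)$ if $i\in I_+$, and $(\varsigma,\varsigma'):=(\operatorname{sgn}t,1)$ if $i\in I_-$. We claim that

$$F(x,y)=\varsigma(x)\varsigma'(y)\frac{\alpha_j}{\alpha_i}\mathcal V_{il,jl'}+O\big(\mathrm e^{-\varepsilon|a-b|}+\mathrm e^{-\varepsilon(L-a)}+\mathrm e^{-\varepsilon(L-b)}\big)\tag{8}$$

for $x\in U_{i,l}$, $y\in U_{j,l'}$ with $i,j\in I$, and that (8) holds without the main term for all other $x,y$. There are three contributing cases.

- If $i=j\in I_+$ and $b>a+1$, then $F=\big(D(y)-\sqrt{D(x)D(y)}\big)\big(\frac1{x-y}+O(\frac1N)\big)$. This equals $-\operatorname{sgn}t(y)+O(\mathrm e^{(a-b)/2}+\mathrm e^{b-L})$.
- If $i=j\in I_-$ and $a>b+1$, then likewise $F=\operatorname{sgn}t(x)+O(\mathrm e^{(b-a)/2}+\mathrm e^{a-L})$.
- If $i\in I_+$ and $j\in I_-$, then $F=\big(M-\sqrt{D(x)D(y)}\big)h/\sin(h(x-y))$. This equals $hM/\sin(h(c_i-c_j))+O(\mathrm e^{a-L}+\mathrm e^{b-L})$.

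In all remaining cases, (5) bounds $F$ by the error in (8), and the main term vanishes unless $|a-b|\le1$.

The functions $\varsigma\Theta u\mathbf 1_{U_{i,l}}\in L^2(0,N)$ have squared norms $1+O(\mathrm e^{-l})$. The vectors $\varsigma'u\mathbf 1_{U_{i,l}}\in\ell^2(X)$ have squared norms $2+O(\mathrm e^{-l})$. All these norms are bounded below. After normalization, the two families form the columns of isometries $P$ and $Q$, respectively. By (4), (8) and the preceding lemmata, $R-\frac{\sqrt2}\pi P\mathcal VQ^*$ is negligible.

*Step 2: a better right inverse.* Consider the space

$$\mathcal G:=\Big\{z\in\mathbb C^I:z_i=\sum_{j\in I_-}C_{ij}z_j\text{ for all }i\in I_+\Big\}$$

of dimension $|I_-|$. Identify its elements with constant sequences, and let $\Pi_0$ be the orthogonal projection onto these sequences. For $j\in I_-$, let $z^{(j)}\in\mathcal G$ have the $j$-th unit vector as its $I_-$-part. For all other $j$, put $z^{(j)}:=0$.

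An auxiliary node $\xi$ in the $j$-th gap lies in $U_{j,1}$. For $y=\xi$, the error in (8) is therefore $O(\eta(x))$, and the first term in (4) is $O(1/D(x))$. Hence, pointwise,

$$\ell_\xi=\lambda_\xi Pz^{(j)}+O(\eta u),\qquad\lambda_\xi:=\alpha_j\psi(\xi)u(\xi)\asymp1.\tag{9}$$

Each gap with $j\in I_-$ contains an auxiliary node $\xi_j$. Write $\Pi_0\mathcal VQ^*v=\sum_{j\in I_-}\tau_j(v)z^{(j)}$. Since $\Pi_0\mathcal V$ has bounded entries, the functionals $\tau_j$ have coefficients $O(u(y))$. As $S\ell_{\xi_j}=0$, the operator

$$R'v:=Rv-\frac{\sqrt2}\pi\sum_{j\in I_-}\frac{\tau_j(v)}{\lambda_{\xi_j}}\ell_{\xi_j}$$

is again a right inverse of $S$. By (9), it differs by a negligible operator $E_0+E_1+E_2$ from

$$V:=\frac{\sqrt2}\pi P(\mathrm{Id}-\Pi_0)\mathcal VQ^*.$$

Both $V$ and $V':=V+E_2$ have kernels $O(u(x)u(y))$. By (7), so do

$$V'V'^*-VV^*\qquad\text{and}\qquad(V'+E_1)^*(V'+E_1)-V'^*V'.$$

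These two differences thus have norm $O(L)$. Adding $E_0$ changes singular values by $O(1)$, so Weyl's inequality gives

$$s_\nu(R')^2=s_\nu(V)^2+O(L).\tag{10}$$

*Step 3: passage to the pseudoinverse.* Let $p\in\ker S$ have norm one. The function $p_0:=p-\sum_{\xi\in Y\setminus X}p(\xi)\ell_\xi$ vanishes on $Y$. Hence $|p_0|=|Wp_1|$ with $p_1\in\mathcal T_\kappa$, and $p_0=0$ if $\kappa=0$.

Suppose $\kappa>0$. Then $f_*<\frac12$, so all $\beta_i\le\frac12-\varepsilon$. From $|p(\xi)|\le1$ and (9) we get $\|p_0\|_{L^2(U_0)}=O(1)$. By Lemma 2.1, $|W|\ge c$ on a subset of $U_0$ of measure at least $cN$. As the degree of $p_1$ is bounded, the Remez inequality gives $\sup|p_1|=O(N^{-1/2})$. Thus $|p_0|\le CN^{-1/2}\omega\le C\eta u$.

In either case, $p=Pz+O(\eta u)$ with $z\in\mathcal G$. Since $V^*Pz=0$, (7) shows that $V^*p=O(u)$ pointwise. Consequently $\|R'^*p\|=O(\sqrt L)$. With $\Pi$ the orthogonal projection onto $\ker S$, we have $S^+=(\mathrm{Id}-\Pi)R'$, and so

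$$\|R'^*R'-(S^+)^*S^+\|=\|\Pi R'\|^2=O(L).$$

Therefore (10) also holds with $S^+$ in place of $R'$.

*Step 4: the singular values of $V$.* Let $(\nabla w)(l):=w(l)-w(l-1)$, $2\le l\le L$, act on the $\mathbb C^I$-valued sequences with $w(L)\in\mathcal G$. Its kernel is the range of $\Pi_0$. For $w=\mathcal Vv$ we have $w(L)\in\mathcal G$ and $(\nabla w)_i(l)=\mp v_i(l)$ for $i\in I_\pm$. Up to signs and zero columns, $(\mathrm{Id}-\Pi_0)\mathcal V$ is therefore the pseudoinverse of $\nabla$.

The splitting $\mathbb C^I=\mathcal G\oplus\mathcal G^\perp$ decomposes $\nabla$ into $|I_-|$ scalar difference operators with free ends and $|I_+|$ with $w(L)=0$. Their singular values are, respectively,

$$2\sin\frac{2k\pi}{4L}\qquad\text{and}\qquad2\sin\frac{(2k-1)\pi}{4L-2},\qquad k=1,\dots,L-1.$$

Hence $s_\nu(V)=\frac{\sqrt2}\pi\cdot\frac{2L}{\pi\mu_\nu}+O(1)$. Since $L=\log N+O(1)$, the claim follows. □

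**Theorem 2.4** *Fix $\delta\in(0,1]$ and $g_1,\dots,g_r>0$ with integer sum. For all node sets $X$ as above, uniformly in the positions of the gaps,*

1. *$\operatorname{cond}A=O(1)$ if $f_*<\frac12$ and no $f_i$ equals $\frac12$;*
2. *$\operatorname{cond}A=\frac2{\pi^2}\log N+O(1)$ if $f_*<\frac12$ and some $f_i$ equals $\frac12$;*
3. *$\operatorname{cond}A=\frac4{\pi^2}\log N+O(1)$ if $f_*=\frac12$;*
4. *$\operatorname{cond}A\asymp N^{f_*-1/2}$ if $f_*>\frac12$.*

*Proof.* We have $\|S^+\|\le\|R\|$, and $1\le\|S\|^2\le2$ by (1). In case 1, (5) gives $|F|\le C\mathrm e^{-\varepsilon|a-b|}$. Lemma 2.2 and Schur's test then yield $\|R\|=O(1)$.

In cases 2 and 3, Lemma 2.3 applies with $\mu_1=2$ and $\mu_1=1$, respectively. It remains to show $\|S\|^2\ge2-O(1/L)$. Take $i\in I$ and the nodes $c_i\pm t_j$, where $t_j:=j+\frac{1+g_i}2$ and $0\le j<M$. After changing signs of basis vectors, the corresponding submatrix of (3) is

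$$\begin{pmatrix}\mathrm{Id}&H\\H&\mathrm{Id}\end{pmatrix},\qquad H_{jl}=\frac1{N\sin(h(t_j+t_l))}\ge\frac1{\pi(t_j+t_l)}.\tag{11}$$

For $v_j:=t_j^{-1/2}$ we obtain

$$(Hv)_j\ge\int_{t_0}^M\frac{\mathrm dt}{\pi\sqrt t\,(t+t_j)}\ge v_j\Big(1-Ct_j^{-1/2}-C\sqrt{t_j/M}\Big).$$

Thus $v^\top Hv\ge\|v\|^2-C$. Since $\|v\|^2\asymp L$, the required bound follows.

In case 4, put $\theta:=f_*-\frac12\in(0,\frac12)$. By (6), $|\beta_i-\theta|\le\frac12$ for $i=0,\dots,r$. So (5) gives $|F|\le C\mathrm e^{\theta(b-a)}$. The second term in (4) then has Hilbert–Schmidt norm $O(\mathrm e^{\theta L})$, whence $\|R\|=O(N^\theta)$.

For the lower bound, change $\beta_{m+1}$ to $f_*-1$. Now $|Y|=N+1$, and still $\beta_i\ge\theta-\frac12$ for all $i$. For $p\in\mathcal T_N$, the function $p/W$ is $N$-periodic and decays as $\operatorname{Im}x\to\pm\infty$. The residue theorem gives $\sum_{y\in Y}p(y)/W'(y)=0$. Apply this to $p=S^+v$ with $v:=(1/W'(y))_{y\in X}$. By Lemma 2.1,

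$$\|v\|^2=\Big|\sum_{\xi\in Y\setminus X}\frac{p(\xi)}{W'(\xi)}\Big|\le CN^{1/2-\theta}\|p\|.$$

The nodes in $U_0$ alone give $\|v\|\ge c\sqrt N$. Hence $\|p\|\ge cN^\theta\|v\|$. □

**Remark 2.5** All four cases occur with three gaps. In order, take

$$g=(\tfrac13,\tfrac13,\tfrac13),\qquad(\tfrac12,\tfrac14,\tfrac14),\qquad(\tfrac34,\tfrac34,\tfrac12),\qquad(\tfrac23,\tfrac23,\tfrac23).$$

Since $(m+1)f_*\le m$, the exponent in case 4 is at most $\frac12-\frac1r$. For $r\ge3$, this value is attained when all $g_i=1-\frac1r$. The theorem makes no assertion when the number of gaps grows or their distances are $o(N)$.

## 3 Two half gaps and refined result

The nodes (2) have $g=(\frac12,\frac12)$ and fall under case 3, with $\mu_\nu=\nu$. They can be written as $n+\frac34\pm t_j$, where $t_j:=j+\frac34$ and $0\le j<n$. With this index range, (11) describes all of $SS^*$, and $H$ is $T_n$ with its columns reversed. Consequently

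$$\operatorname{cond}^2A_n=\frac{1+\|T_n\|}{1-\|T_n\|},\qquad1-s_\nu(T_n)=s_\nu(S^+)^{-2}\sim\frac{\pi^4\nu^2}{8\log^2N}.\tag{12}$$

Let $\vartheta(k):=\arg\Gamma(\frac12+\mathrm ik)$ be the continuous branch with $\vartheta(0)=0$. For fixed $\nu$ and large $N$, the equation

$$k\log\frac{4N}\pi-\vartheta(k)=\frac{\nu\pi}2\tag{13}$$

has a unique solution $k_\nu\in(0,1)$, and $k_\nu\log N\to\nu\pi/2$. The next two lemmata build an approximate eigenvector of $H$ from it. For $k\in(0,1)$, put

$$\lambda:=\frac1{\cosh\pi k},\qquad w_0(t):=t^{-1/2}\sin\big(k\log(4t)-\vartheta(k)\big).$$

We shall use the midpoint rule in the form

$$\Big|\sum_{j\ge0}f(t_j)-\int_0^\infty f\Big|\le\int_0^{1/4}|f|+\int_{1/4}^\infty|f''|.\tag{14}$$

**Lemma 3.1** *Uniformly for $k\in(0,1)$, there are real numbers $u_j=w_0(t_j)+e_j$ with $e_j=O(t_j^{-5/2})$ such that the functional $\mathcal E[f]:=\sum_{j\ge0}u_jf(t_j)-\int_0^\infty w_0f$ satisfies*

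1. *$\mathcal E\big[\frac1{\pi(\,\cdot\,+t_l)}\big]=\lambda e_l$ for all $l\ge0$;*
2. *$\mathcal E[f]=O(N^{-5/2})$ if $f\in C^2[0,\infty)$ and $|f^{(i)}(t)|\le C(N+t)^{-1-i}$ for $i=0,1,2$.*

*Proof.* Let $c_k:=|\Gamma(\frac12+\mathrm ik)|=\sqrt{\pi\lambda}$, and define the $u_j$ by

$$G(z):=c_k\frac{\sin(2k\operatorname{artanh}z)}{\sqrt{1-z^2}}=\sum_{j\ge0}u_jz^{2j+1}.$$

Substituting hyperbolic tangents for $z$ and $z'$, and using $\int_{\mathbb R}\mathrm e^{2\mathrm ik\xi}\,\mathrm d\xi/\cosh\xi=\pi\lambda$, we get

$$\frac1\pi\int_{-1}^1\frac{G(z)}{1-zz'}\,\mathrm dz=\lambda G(z'),\qquad-1<z'<1.\tag{15}$$

The Laplace transforms of $\sum_ju_j\delta_{t_j}$ and of $w_0$ are

$$Z(\tau)=\mathrm e^{-\tau/4}G(\mathrm e^{-\tau/2})=c_k\frac{\sin(k\log\coth(\tau/4))}{\sqrt{2\sinh(\tau/2)}},\qquad Z_0(\tau)=c_k\frac{\sin(k\log(4/\tau))}{\sqrt\tau}.$$

Hence $\mathcal E[\mathrm e^{-\tau\,\cdot}]=Z(\tau)-Z_0(\tau)=O(\tau^{3/2})$ for all $\tau>0$. Comparing coefficients in (15) and evaluating Euler's integral, respectively, we find

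$$\lambda u_l=\frac1\pi\int_0^\infty Z(\tau)\mathrm e^{-t_l\tau}\,\mathrm d\tau,\qquad\lambda w_0(y)=\frac1\pi\int_0^\infty Z_0(\tau)\mathrm e^{-y\tau}\,\mathrm d\tau=\int_0^\infty\frac{w_0(t)\,\mathrm dt}{\pi(t+y)}.\tag{16}$$

Subtracting at $y=t_l$ gives $e_l=O(t_l^{-5/2})$. Fubini's theorem then gives the first property.

For the second, write $f=b_1\mathrm e^{-t/N}+b_2\mathrm e^{-2t/N}+\tilde f$, with $b_1,b_2=O(1/N)$ chosen so that $\tilde f(0)=\tilde f'(0)=0$. The exponentials contribute $O(N^{-5/2})$. Moreover, $|\tilde f^{(i)}(t)|\le Ct^{2-i}(N+t)^{-3}$ for $i\le2$. The bound on $e_j$ and (14), applied to $w_0\tilde f$, yield

$$|\mathcal E[\tilde f]|\le C\int_0^\infty\frac{\mathrm dt}{\sqrt t\,(N+t)^3}=O(N^{-5/2}).\qquad\square$$

**Lemma 3.2** *For fixed $\nu$ and $k=k_\nu$, there is a nonzero $v\in\mathbb R^n$ with $\|Hv-\lambda v\|\le CN^{-2}\|v\|$.*

*Proof.* Let $K(t):=1/(N\sin(ht))$. For $0<t<N/2$, define

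$$w(t):=\frac{w_0(h^{-1}\tan(ht))}{\cos(ht)}=\sqrt{\frac{2h}{\sin(2ht)}}\,\sin\Big(k\log\tan(ht)+\frac{\nu\pi}2\Big),$$

where the second form uses (13). In particular, $w(N/2-t)=(-1)^{\nu+1}w(t)$. The substitution $t\mapsto h^{-1}\tan(ht)$ in (16) gives

$$\int_0^{N/2}K(t+y)w(t)\,\mathrm dt=\lambda w(y),\qquad0<y<N/2.\tag{17}$$

Since $\cos z$ and $\tan(z)/z$ are even, we also have $|(w-w_0)^{(i)}(t)|\le CN^{-2}t^{3/2-i}$ for $t\le N/3$ and $i\le2$.

Let $\chi$ be a fixed smooth function of $t/N$ which equals $1$ for $t\le N/6$, vanishes for $t\ge N/3$, and satisfies $\chi(t)+\chi(N/2-t)=1$. With $J$ the reversal of coordinates, put

$$v^0_j:=\chi(t_j)\big(w(t_j)+e_j\big),\qquad v:=v^0+(-1)^{\nu+1}Jv^0.$$

For $K_l(t):=\chi(t)K(t+t_l)$, the difference $(Hv^0)_l-\int K_lw$ is the sum of $\mathcal E[K_l]$ and the midpoint error of $K_l\cdot(w-w_0)$.

On the support of $\chi$ we have $t+t_l\le5N/6$. Hence $K_l-\frac1{\pi(\,\cdot\,+t_l)}$ satisfies the hypothesis of Lemma 3.1(2), and

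$$\mathcal E[K_l]=\lambda e_l+O(N^{-5/2})=\lambda\chi(t_l)e_l+O(N^{-5/2}).$$

By (14), the midpoint error is at most $CN^{-2}\int_0^\infty t^{-1/2}(t+t_l)^{-1}\,\mathrm dt$. Altogether,

$$(Hv^0)_l=\int_0^{N/2}\chi(t)K(t+t_l)w(t)\,\mathrm dt+\lambda\chi(t_l)e_l+O(N^{-2}t_l^{-1/2}).$$

Now $t_{n-1-l}=N/2-t_l$ and $K(N-t)=K(t)$, so $HJ=JH$. Add $(-1)^{\nu+1}$ times the reflected identity. The two integrals combine to (17), and we obtain

$$\|Hv-\lambda v\|\le CN^{-2}\sqrt{\log N}.$$

Finally, for $N^{1/(4\nu)}\le t_j\le N^{1/(2\nu)}$ the argument of the sine in $w(t_j)$ is within $o(1)$ of $[\frac\pi8,\frac\pi4]$. Thus $v_j\ge ct_j^{-1/2}$ in this range, and $\|v\|^2\ge c\log N$. □

**Theorem 3.3** *Let $N=2n+1$, and let $k_\nu$ solve (13). For fixed $\nu$ and $n\to\infty$,*

$$s_\nu(T_n)=\frac1{\cosh\pi k_\nu}+O(n^{-2}),\qquad\operatorname{cond}A_n=\coth\frac{\pi k_1}2+O\Big(\frac{\log^3n}{n^2}\Big).$$

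*In particular, with $\mathcal L:=\log(16N/\pi)+\gamma$,*

$$\|T_n\|=1-\frac{\pi^4}{8\mathcal L^2}+O(\mathcal L^{-4}),\qquad\operatorname{cond}A_n=\frac4{\pi^2}\mathcal L+\frac{\pi^2}{12\,\mathcal L}-\frac{7\zeta(3)}{3\,\mathcal L^2}+O(\mathcal L^{-3}).$$

*Proof.* By Lemma 3.2, the symmetric matrix $H$ has an eigenvalue within $O(N^{-2})$ of $1/\cosh\pi k_\nu$. This eigenvalue is positive and hence a singular value of $T_n$. Its distance from $1$ is asymptotic to $\pi^4\nu^2/(8\log^2N)$. By (12), applied to the indices $1,\dots,\nu+1$, it must be $s_\nu(T_n)$.

The formula for $\operatorname{cond}A_n$ follows from (12), because $\sqrt{(1+s)/(1-s)}$ has derivative $O(\log^3N)$ in the relevant range. For the expansions, the Taylor series of $\log\Gamma$ at $\frac12$ gives

$$\vartheta(k)=-(\gamma+2\log2)k+\tfrac73\zeta(3)k^3+O(k^5).$$

So (13) becomes $\frac\pi{2k_1}=\mathcal L-\frac{7\pi^2\zeta(3)}{12\mathcal L^2}+O(\mathcal L^{-4})$. Insert this into $1/\cosh z=1-z^2/2+O(z^4)$ and $\coth z=1/z+z/3+O(z^3)$. □

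**Remark 3.4** Further Taylor coefficients of $\vartheta$ give every order of the expansion in $1/\mathcal L$. Eigenvalue expansions governed by a Gamma quotient were obtained by Štampach [13] for the Hilbert $L$-matrix. Equation (13) is accurate even for the smallest sizes. The exact condition numbers for $n=1,2$ are $\sqrt2$ and $(1+\sqrt5)/2$, while $\coth(\pi k_1/2)$ is about $1.40$ and $1.61$.

De Bruijn and Wilf [2] showed that the norm of the normalized $n\times n$ Hilbert matrix falls short of $1$ by asymptotically $\pi^4/(2\log^2n)$. For $T_n$ the deficit is a quarter of this. The vector in Lemma 3.2 explains the factor: $H$ resembles a Hilbert matrix in two opposite corners, which doubles the length of the interval in logarithmic coordinates.
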